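# How Many Series Can Be Detrended? Minimax Limits for Machine Learning with Integrated and Fractional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regressing each series on $p$ of its own lags has been proposed as an automatic way to prepare nonstationary data for machine learning. This paper determines how accurately any method can recover the resulting cyclical component. I consider sub-Gaussian linear processes whose spectrum is comparable to $(|\omega|+c)^{-2d}$, with $d\in[0,p]$ fixed and $c\in[0,1]$ unknown. Let $\delta$ be the distance from $d$ to the nearest integer. The minimax rate for the largest cumulative squared error among $n\ge2$ series of length $T$ is $T^{2\delta}\log n$ if $\delta<1/2$, and $(T/\log T)\log n$ if $\delta=1/2$. OLS attains it without knowing $d$. Hence uniformly consistent detrending is possible exactly when $\log n=o(T)$ at integer orders, and exactly when $n=T^{o(1)}$ at half-integer orders. For $\delta>1/4$ and a fixed number $n\ge4$ of predictors, I also find the order of the smallest coefficient that any selection method can reliably detect under the irrepresentable condition. It exceeds $T^{-1/2}$, and a suitably tuned LASSO on the OLS residuals attains it.

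**Keywords:** Nonstationarity, Hamilton Filter, Fractional Integration, Minimax Lower Bounds, LASSO.

## 1 Introduction

Large economic data sets mix series of very different persistence, and most machine learning methods need stationary inputs. Hamilton (2018) defines the cycle $x_{it}$ of a series $z_{it}$ as the error of its best linear $h$-step forecast from $p$ lags. He estimates it by the residual of the OLS regression

$$z_{it}=\hat\alpha_{i0}+\hat\alpha_{i1}z_{i,t-h}+\dots+\hat\alpha_{ip}z_{i,t-h-p+1}+\hat x_{it}.\tag{1}$$

Xi (2023) proposes running (1) on every predictor before applying a learning method. The attraction is that no series has to be classified first.

The supporting theory rests on the error $v_{it}=\hat x_{it}-x_{it}$. Xi's LASSO theorem assumes $\sum_tv_{it}^2=O_p(T^{1/2-\epsilon})$, and the adaptive LASSO theorem assumes a bound on the maximum over $i$. For principal components, Hamilton, Ma and Xi (2026, Assumption 3(ii)) require

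$$\max_{i\le n}T^{-1}\sum_{t=1}^Tv_{it}^2\xrightarrow{p}0.\tag{2}$$

Their Theorem 3 treats stationary and I(1) series under conditions involving a power of $\log n$. They expect an extension to any order of integration and to local-to-unity series, with only the exponent changing. These are sufficient conditions for one estimator. They leave open how far automatic detrending can be pushed, and whether another estimator would go further.

I answer both questions for sub-Gaussian linear processes of real order $d\in[0,p]$, defined in Section 2. With $\delta$ the distance from $d$ to the nearest integer, put

$$R_d(T)=\begin{cases}T^{2\delta},&\delta<1/2,\\ T/\log T,&\delta=1/2.\end{cases}$$

Section 3.1 shows that the minimax rate for $\max_i\sum_tv_{it}^2$ is $R_d(T)\log(en)$, with no restriction on $n$, and that (1) attains it. The difficulty is periodic in $d$, so an I(2) series is easier to detrend than a stationary series of order $0.4$. For this class, (2) can be guaranteed exactly when $(\log n)^{1/(1-2\delta)}=o(T)$, provided $\delta<1/2$. The exponent is one at every integer order, including stationary local-to-unity series. At half-integer orders no exponent works.

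Section 3.2 turns to variable selection with fixed $n$. Xi's condition can be guaranteed exactly when $\delta<1/4$. When $\delta>1/4$, a suitably tuned LASSO still selects correctly under the irrepresentable condition if the nonzero coefficients are of larger order than $R_d(T)/T$. With four or more predictors, no method can improve on this order uniformly, even if it uses the outcome variable to detrend.

Several of the exponents have antecedents in limit theory for a single process. Examples are Adenstedt (1974) on estimating a mean, Hosking (1996) on sample autocovariances, Sowell (1990) and Buchmann and Chan (2007) on first-order autoregression, and Duffy and Kasparis (2021) on $d=1/2$. The idea of hiding spectral mass near frequency zero appears in Faust (1996) and Pötscher (2002). Mei and Shi (2024) study LASSO on persistent predictors that are not detrended. To my knowledge, the uniform exponential bound for (1), its optimality among all estimators, and the selection threshold are new.

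## 2 The Cyclical Component at a General Order of Integration

Fix integers $h,p\ge1$ and a constant $\Lambda\geq 1$. A series is observed at dates $2-h-p,\dots,T$, and (1) is fitted over $t=1,\dots,T$. An integral without limits means $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$, so unit white noise has spectral density one. For $d\in[0,p]$ write

$$d=k+\gamma,\qquad k\in\mathbb Z,\quad -\tfrac12\le\gamma<\tfrac12,\qquad\delta=|\gamma|.$$

**Assumption (DGP).** *A series $z$ has order $d$ if the following hold for some $c\in[0,1]$ and some even function $f$, called its spectrum.*

*(i) $\Lambda^{-1}\le f(\omega)(|\omega|+c)^{2d}\le\Lambda$ for $0<|\omega|\le\pi$.*

*(ii) If $c>0$, then $z$ is weakly stationary with spectral density $f$. If $c=0$, then $\Delta^kz$ is weakly stationary with spectral density $|1-e^{i\omega}|^{2k}f$, and the initial values are arbitrary. The mean of the stationary sequence is arbitrary.*

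*(iii) After centering, the terms of this sequence are $L^2$-convergent linear combinations of countably many independent variables $\varepsilon_j$ with mean zero, variance one and $\mathbb E\exp(\varepsilon_j^2/\Lambda^2)\le2$.*

Identify a real polynomial $q(\zeta)$ with its values at $\zeta=e^{-i\omega}$, and set

$$Q_f(q,r)=\int\operatorname{Re}(q\bar r)f,\qquad Q_f(q)=Q_f(q,q),\qquad \mathcal P=\operatorname{span}\{\zeta^h,\dots,\zeta^{h+p-1}\}.$$

The *filter* $a$ of $f$ minimizes $Q_f$ over $1+\mathcal P$. The cycle is $x_t=a(L)z_t-\mathbb E[a(L)z_t]$.

When $c=0$, $Q_f(q)$ is finite exactly when $(1-\zeta)^k$ divides $q$. The set $1+\mathcal P$ contains a unique multiple $a^*$ of $(1-\zeta)^p$, so the minimum is always finite. The filter is unique, and $x$ is stationary with spectral density $|a|^2f$. This is Hamilton's definition for stationary and difference-stationary series.

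Three examples indicate the scope of DGP.

- A stationary AR(1) with coefficient $\phi\in[0,1)$ has order one with $c=1-\phi$. One value of $\Lambda$ serves for all $\phi$, so $\phi$ may approach one at any rate.
- An ARIMA process with drift and a stable, invertible ARMA part has integer order and $c=0$.
- The corresponding ARFIMA processes have fractional order.

No smoothness of $f$ is required. Seasonal unit roots, explosive roots and stationary noise around a nonconstant deterministic trend are outside the class.

The intuition for the rate is that a finite lag polynomial can remove only an integer amount of persistence. If $\gamma>0$, long memory remains in the cycle. If $\gamma<0$, the filter imposes a unit root for which the sample offers only weak evidence.

## 3 Theoretical Results

Constants $C$ and $T_0$ depend only on $h,p,d,\Lambda$, and in Section 3.2 also on $n$ and $\eta$. They do not depend on $c$ or $f$. All proofs are in the Appendix.

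### 3.1 Detrending with Growing n and T

**Theorem 1 (Upper bound for OLS).** *Let $z$ have order $d$, and let $\hat x$ be the residual in (1). For all $T\ge2$ and $K\ge1$,*

$$P\Big(\sum_{t=1}^Tv_t^2>CK\,R_d(T)\Big)\le e^{-K}.$$

Take $K=2\log(en)$ and use a union bound. For $n$ series of order $d$ with arbitrary cross-sectional dependence,

$$\max_i\sum_tv_{it}^2\le CR_d(T)\log(en)$$

with probability at least $1-1/(en)$. If the orders vary over a fixed finite set, the same holds with the largest $R_d(T)$.

The regression error in (1) need not be a martingale difference, and the regressors may be integrated. The proof handles both features by adding to the regression a separate polynomial on each of about $K$ blocks of dates. This can only increase the error, and it makes the remaining Gram matrix concentrate.

**Theorem 2 (Lower bound for every estimator).** *Let $\Lambda\ge\Lambda_0(h,p,d)$, $T\ge T_0$ and $n\ge1$. Let $(\hat x_{it})$ be any estimator computed from the whole panel, possibly using knowledge of $d$. There is a panel of $n$ independent Gaussian series of order $d$ for which*

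$$P\Big(\max_{i\le n}\sum_{t=1}^Tv_{it}^2\ge C^{-1}R_d(T)\log(en)\Big)\ge1-e^{-\sqrt n/C}.$$

The two theorems immediately give the following.

**Corollary 1.** *Let $\Lambda\ge\Lambda_0$ and $n=n_T$.*

*(i) Some estimator satisfies (2) along every sequence of panels of order $d$ if and only if $\log(en)=o(T/R_d(T))$.*

*(ii) Some estimator satisfies $\sum_tv_t^2=O_p(T^{1/2-\epsilon})$, for some $\epsilon>0$, along every sequence of series of order $d$ if and only if $\delta<1/4$.*

*In both cases, OLS succeeds whenever any estimator does.*

| Order $d\le p$ | Error for one series | Range in which (2) can be guaranteed |
|---|---|---|
| $0,\ 1,\ 2$ | $1$ | $\log n=o(T)$ |
| $0.25,\ 0.75,\ 1.25$ | $T^{1/2}$ | $\log n=o(T^{1/2})$ |
| $0.4,\ 0.6,\ 1.4$ | $T^{4/5}$ | $\log n=o(T^{1/5})$ |
| $0.5,\ 1.5$ | $T/\log T$ | $n=T^{o(1)}$ |

The unfavorable panel in Theorem 2 depends on $T$. For $\gamma\ge0$ the proof uses only the unknown mean. For $\gamma<0$ it uses two centered processes with different filters. The next subsection shows that uncertainty about the filter is costly for both signs of $\gamma$.

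### 3.2 Variable Selection with Fixed n and Large T

Following Xi (2023), let $y_t=x_t'\beta+u_t$, where $x_t$ collects the $n$ cycles. With $\hat X$ the matrix of residuals from (1), define

$$\hat\beta=\arg\min_b\ \|Y-\hat Xb\|^2+\lambda_T\|b\|_1.$$

Let $S$ be the support of $\beta$, $\beta_{\min}=\min_{i\in S}|\beta_i|$ and $\Omega=\mathbb Ex_tx_t'$. The design may change with $T$.

#### 3.2.1 Assumptions

**Assumption (DESIGN).**

*(i) Each predictor has order $d$ or an integer order in $[0,p]$.*

*(ii) The error $u$ and the stationary sequences in DGP(ii) are jointly weakly stationary and linear in one common family $(\varepsilon_j)$, as in DGP(iii). The error has mean zero and spectral density at most $\Lambda$, and $\mathbb Ex_tu_t=0$.*

*(iii) The eigenvalues of $\Omega$ are at least $1/\Lambda$, and $\|\beta\|_\infty\le\Lambda$.*

**Assumption (IC).** *For a fixed $\eta\in(0,1)$, $\|\Omega_{S^cS}\Omega_{SS}^{-1}\operatorname{sign}\beta_S\|_\infty\le1-\eta$.*

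IC is the irrepresentable condition of Zhao and Yu (2006).

#### 3.2.2 Main Results for Variable Selection

**Theorem 3 (Sign consistency).** *Let $n$ be fixed and $\delta>1/4$, and assume DESIGN and IC. If $\lambda_T/R_d(T)\to\infty$ and $T\beta_{\min}/\lambda_T\to\infty$, then $P(\operatorname{sign}\hat\beta=\operatorname{sign}\beta)\to1$.*

**Theorem 4 (Lower bound for every selector).** *Let $n\ge4$, $\delta>1/4$, $\Lambda\ge\Lambda_0(h,p,d,\eta)$ and $T\ge T_0$. There are two Gaussian designs satisfying DESIGN and IC, each with $\beta_{\min}\ge R_d(T)/(CT)$, with the following property. Every estimator of $S$ based on the outcome and the raw predictors is wrong with probability at least $1/C$ under one of them.*

The detection threshold is therefore of order $T^{2\delta-1}$ for $1/4<\delta<1/2$, and $1/\log T$ for $\delta=1/2$.

This loss is caused by detrending. In the designs of Theorem 4, $u$ is white noise independent of the predictors. If the cycles were observed, OLS would estimate $\beta$ with error $O_p(T^{-1/2})$, and thresholding would recover $S$.

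The designs have a well-conditioned $\Omega$, but they contain an exact identity between some predictors and lagged values of a spread between two others. DESIGN permits this, as do the design assumptions of Xi (2023). I do not claim the lower bound for classes that exclude such identities.

## 4 Conclusion

For the processes in DGP, Hamilton's regression is rate-optimal at every order $d\in[0,p]$ and for every number of series. Its limits are limits on estimating the cyclical component itself. They are mild at integer orders and severe at half-integer orders, where no method can consistently detrend a polynomial number of series uniformly over the class. Faster rates would require stronger assumptions on the low-frequency spectrum or a different definition of the cycle.

# Appendix

## A Proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants of the kind described in Section 3. Series are viewed as vectors over $t=1,\dots,T$. Unmarked norms are Euclidean or operator norms, and $e_\omega=(e^{it\omega})_t$. I write $R=R_d(T)$.

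For $0<\nu\le6$ define

$$\mu(\nu)=\nu^{1/2-\delta},\quad G(\nu)=\nu^{-\delta}\qquad(\delta<1/2),$$

$$\mu(\nu)=\frac1{\sqrt{\log(100/\nu)}},\quad G(\nu)=\frac{\nu^{-1/2}}{\log(100/\nu)}\qquad(\delta=1/2).$$

Put $\mu(0)=0$ and $B(\nu)=\mu(\nu)^2/\nu$. The functions $\mu$ and $\nu G(\nu)^2$ are increasing, while $G$ and $B$ are nonincreasing. Direct calculation gives

$$G^2\le B,\qquad B(1/T)\asymp R,\qquad\int_0^\nu G^2\lesssim\mu(\nu)^2,\qquad\int_0^\nu G\lesssim\nu G(\nu).\tag{3}$$

The polynomials $b_l=\zeta^h(1-\zeta)^l$, $0\le l<p$, form a basis of $\mathcal P$. Let $w_\nu=|\omega|+\nu$ and $m_l(\nu)=\int w_\nu^{2l-2d}$. For $0<\nu\le2$,

$$m_l\asymp1\ \ (l\ge k),\qquad m_l\asymp\nu^{2l+1-2d}\ \ (l<d-\tfrac12),\qquad m_{k-1}\asymp\mu(\nu)^{-2}\ \ (\gamma<0).\tag{4}$$

I use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). For variables as in DGP(iii) and a matrix $\Gamma$, it states that $|\varepsilon'\Gamma\varepsilon-\operatorname{tr}\Gamma|\lesssim\sqrt K\|\Gamma\|_F+K\|\Gamma\|$ with probability at least $1-2e^{-K}$. Hence, if $U_1,U_2$ are centered vectors linear in $\varepsilon$ with covariances $\Sigma_1,\Sigma_2$, then with the same probability

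$$|\langle U_1,U_2\rangle-\mathbb E\langle U_1,U_2\rangle|\lesssim\sqrt{K\operatorname{tr}(\Sigma_1\Sigma_2)}+K\sqrt{\|\Sigma_1\|\|\Sigma_2\|}.\tag{5}$$

Infinite linear combinations are covered by truncation and passage to the limit.

### A.1 Proof of Theorem 1

The first lemma shows that the $b_l$ behave like an orthogonal basis.

**Lemma 1.** *Let $0<\nu\le2$ and $0<\nu_0\le1$ with $\nu_0\lesssim\nu$. Suppose $g$ is even, $0\le g\lesssim w_\nu^{-2d}$, and $g\gtrsim w_\nu^{-2d}$ for $|\omega|\ge\nu_0$. Then $Q_g(\sum_l\theta_lb_l)\asymp\sum_l\theta_l^2m_l(\nu)$.*

*Proof.* The upper bound follows from $|b_l|\le w_\nu^l$. For the lower bound, consider the functions $t\mapsto((1-e^{-ist})/s)^l$, $l<p$, on $[1,2]$. They are linearly independent for each $s\in[0,\pi/2]$, where at $s=0$ they are $(it)^l$. Their Gram matrix is continuous in $s$. By compactness,

$$\int_s^{2s}\Big|\sum_l\theta_lb_l\Big|^2d\omega\gtrsim\sum_l\theta_l^2s^{2l+1},\qquad0<s\le\pi/2.\tag{6}$$

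Multiply by $(s+\nu)^{-2d}$ and sum over $s=\pi2^{-j}\ge\nu_0$, $j\ge1$. The coefficient of $\theta_l^2$ is at least a constant times $\int_{2\nu_0}^\pi\omega^{2l}w_\nu^{-2d}d\omega\gtrsim m_l(\nu)$. □

Write the filter as $a=a^*+\sum_l\theta_lb_l$. Put $a_L=\sum_{l<k}\theta_lb_l$ and $a_H=a-a_L$, so that $(1-\zeta)^k$ divides $a_H$. Define

$$E_c=w_c^{-\delta}\quad(\gamma\ge0),\qquad E_c=1+\mu(c)^2w_c^{\delta-1}\quad(\gamma<0).$$

Since $\mu(c)\le\mu(w_c)$, we have $1\lesssim E_c\lesssim G(w_c)\le G(|\omega|)$.

**Lemma 2.** *Under DGP(i), the $\theta_l$ are bounded and the following hold.*

*(i) If $0<\nu\le2$, $g$ is even, $0\le g\lesssim w_\nu^{-2d}$ and $l<k$, then $|Q_g(a_H,b_l)|\lesssim\mu(\nu)m_l(\nu)^{1/2}$. If $\gamma<0$ and $l\le k-2$, then $\mu(\nu)$ can be replaced by $\nu^{1/2}$.*

*(ii) $Q_f(a_L)\lesssim\mu(c)^2$.*

*(iii) $|a|\sqrt f\lesssim E_c$.*

*Proof.* We have $Q_f(a)\le Q_f(a^*)\lesssim1$ and $f\gtrsim1$, so the coefficients are bounded.

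(i) The function $\operatorname{Re}(a_H\bar b_{k-1})$ is an even trigonometric polynomial that vanishes at zero to order at least $2k-1$. It is therefore $O(\omega^{2k})$. By (4), $|Q_g(a_H,b_{k-1})|\lesssim1\lesssim\mu m_{k-1}^{1/2}$. For $l\le k-2$,

$$|Q_g(a_H,b_l)|\lesssim\int w_\nu^{k+l-2d}\lesssim\nu^{1/2-\gamma}m_l^{1/2},$$

with an extra factor $\log(100/\nu)$ when $\gamma=-1/2$. Both claims follow.

(ii) If $c=0$, then $a_L=0$. If $c>0$, the normal equations, part (i) and Lemma 1 give

$$Q_f(a_L)=-Q_f(a_H,a_L)\lesssim\mu(c)Q_f(a_L)^{1/2}.$$

This proves (ii), and it shows that $|\theta_l|\lesssim\mu(c)m_l(c)^{-1/2}$ for $l<k$.

(iii) First, $|a_H|\sqrt f\lesssim w_c^{-\gamma}\lesssim E_c$. It remains to treat $a_L$ when $c>0$. If $\delta<1/2$ and $l<k$, then

$$|\theta_lb_l|\sqrt f\lesssim c^{-\delta}(c/w_c)^{d-l}\le c^{-\delta}(c/w_c)^{1+\gamma}\le E_c.$$

If $\delta=1/2$, then $|\theta_{k-1}|\lesssim\mu(c)^2$, which handles $l=k-1$. Let $a'=\sum_{l\le k-2}\theta_lb_l$. For $l\le k-2$,

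$$|Q_f(a-a',b_l)|\lesssim\int\big(w_c^{1/2}+\mu(c)^2w_c^{-1/2}\big)w_c^{l-d}\lesssim\big(c\log(100/c)+\mu(c)^2\big)m_l^{1/2}\lesssim\mu(c)^2m_l^{1/2}.$$

The argument for (ii), applied to $a'$, now gives $|\theta_l|\lesssim\mu(c)^2m_l^{-1/2}$. Hence $|\theta_lb_l|\sqrt f\lesssim\mu(c)^2c^{-1/2}(c/w_c)^{d-l}\le E_c$. □

For an integer $p+2\le N\le T$, split $\{1,\dots,T\}$ into consecutive blocks with lengths in $[N,2N)$. Let $\mathcal V$ be the space of vectors that are polynomials of degree at most $p$ on each block. Let $M$ be the orthogonal projection onto $\mathcal V^\perp$, and put $H(\omega)=\|Me_\omega\|^2/T\in[0,1]$. This is the projection used in detrended fluctuation analysis (Peng et al., 1994). Here it appears only in the proof.

**Lemma 3.** *Let $\bar H(\omega)=\min(1,N|\omega|)^{2p+2}$.*

*(i) $H\lesssim\bar H$ and $1-H\lesssim\min(1,(N\omega)^{-2})$.*

*(ii) For polynomials $q,r$ of degree less than $h+p$, the vector $Mq(L)z$ is centered and linear in $\varepsilon$, and*

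$$\mathbb E\langle Mq(L)z,Mr(L)z\rangle=TQ_{fH}(q,r),\qquad\|\operatorname{Cov}(Mq(L)z)\|\lesssim\sup_\omega\bar H|q|^2f.$$

*Proof.* On each block, subtract from a vector $y$ the polynomial that interpolates its first $p+1$ values. The remainder is a $(p+1)$-fold cumulative sum of $\Delta^{p+1}y$. Thus $M=D\Delta^{p+1}$ for a matrix $D$ with $\|D\|\le(2N)^{p+1}$. This gives $H\lesssim\bar H$.

A polynomial of degree at most $p$ with unit norm on a block has maximum and total variation $O(N^{-1/2})$ there. By summation by parts, its inner product with $e_\omega$ is $O(N^{-1/2}/|\omega|)$. Summing the squares over an orthonormal basis of $\mathcal V$, which has $O(T/N)$ elements, completes (i).

The sequence $\Delta^{p+1}z$ is centered, stationary and linear in $\varepsilon$. So the cross-covariance matrix of the two vectors in (ii) is $\int q\bar rf\,(Me_\omega)(Me_\omega)^*$. Taking the trace gives the identity. For the norm bound, split the integral at $|\omega|=1/N$. Use $\|M\|\le1$ above this frequency and $M=D\Delta^{p+1}$ below it, together with $\int e_\omega e_\omega^*=I$. □

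*Proof of Theorem 1.* I prove the sharper statement that, with probability at least $1-Ce^{-K}$,

$$\|v\|^2\lesssim K\,B(c+1/T).\tag{7}$$

The theorem follows from $B(c+1/T)\lesssim R$ after replacing $K$ by $K+\log C$.

*Step 1: reduction.* The vector $-v$ is the projection of $x$ on $\operatorname{span}\{1,\ b_l(L)z:l<p\}$. Also,

$$\|\operatorname{Cov}x\|\lesssim B(c+1/T).\tag{8}$$

Indeed, if $c\ge1/T$, the spectral density of $x$ is $O(G(c)^2)$ by Lemma 2. If $c<1/T$, splitting at frequency $1/T$ gives the bound $G(1/T)^2+T\int_0^{1/T}G^2$, and (3) applies.

Choose a constant $N_0\ge p+2$ such that $H\ge1/2$ whenever $|\omega|\ge N_0/N$. Set $N=\lfloor T/(C_0K)\rfloor$, where $C_0$ is a large constant chosen below. If $N<N_0$, then $T\lesssim K$, and (7) follows from $\|v\|\le\|x\|$, (5) and (8).

Assume now that $N\ge N_0$, so that $T/N\asymp K$. Put

$$\nu=c+1/N,\qquad\psi_l=m_l(\nu)^{-1/2}Mb_l(L)z.$$

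The regressors lie in $\mathcal V\oplus\operatorname{span}\{\psi_l\}$. Writing $\Pi_{\mathcal V}$ and $\Pi_\psi$ for the two projections,

$$\|v\|^2\le\|\Pi_{\mathcal V}x\|^2+\|\Pi_\psi x\|^2.\tag{9}$$

Since $\dim\mathcal V\lesssim K$, the first term satisfies (7) by (5) and (8).

*Step 2: the Gram matrix.* We have $\min(1,N|\omega|)\le2w_c/w_\nu$. Therefore $\bar Hf\lesssim w_\nu^{-2d}$ and $\bar HG(w_c)^2\lesssim G(\nu)^2$. Lemmas 2 and 3 give

$$\operatorname{tr}\operatorname{Cov}\psi_l\lesssim T,\qquad\|\operatorname{Cov}\psi_l\|\lesssim1/\nu\le N,\qquad\|\operatorname{Cov}Mx\|\lesssim B(\nu).\tag{10}$$

Apply Lemma 1 with $g=fH$ and $\nu_0=N_0/N$. It shows that the expectation of the matrix $(\langle\psi_l,\psi_j\rangle/T)_{l,j}$ has eigenvalues bounded away from zero. By (5) and (10), each entry deviates from its mean by $O(\sqrt{KN/T})=O(C_0^{-1/2})$. The constants in these two statements do not depend on $C_0$. So for large $C_0$, with probability at least $1-Ce^{-K}$,

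$$\Big\|\sum_lt_l\psi_l\Big\|^2\gtrsim T\|t\|^2\quad\text{for all }t\in\mathbb R^p.\tag{11}$$

*Step 3: the mean of the score.* I claim that

$$|Q_{fH}(a,b_l)|\lesssim\big(m_l(\nu)B(\nu)/N\big)^{1/2}.\tag{12}$$

If $c\ge1/N$, then $c\asymp\nu$ and $Q_f(a,b_l)=0$. By Cauchy–Schwarz, the left side is at most

$$\sup(|a|\sqrt f)\;Q_f(b_l)^{1/2}\Big(\int(1-H)^2\Big)^{1/2}\lesssim G(\nu)m_l(\nu)^{1/2}N^{-1/2}.$$

If $c<1/N$, the right side of (12) is comparable to $\mu(\nu)m_l(\nu)^{1/2}$. For $l\ge k$ we still have $Q_f(a,b_l)=0$, so

$$|Q_{fH}(a,b_l)|\lesssim\int G(|\omega|)^2(1-H)\lesssim\mu(1/N)^2\lesssim\mu(\nu).$$

For $l<k$, Lemma 2(i) bounds $Q_{fH}(a_H,b_l)$ as required. By Lemma 2(ii),

$$|Q_{fH}(a_L,b_l)|\le Q_f(a_L)^{1/2}Q_{fH}(b_l)^{1/2}\lesssim\mu(c)m_l(\nu)^{1/2}.$$

This proves (12).

*Step 4: conclusion.* We have $\langle\psi_l,x\rangle=\langle\psi_l,Mx\rangle$. By (5), (10) and (12), with probability at least $1-2e^{-K}$,

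$$|\langle\psi_l,x\rangle|\lesssim T\sqrt{B(\nu)/N}+\sqrt{KTB(\nu)}+K\sqrt{NB(\nu)}\lesssim\sqrt{KTB(\nu)}.$$

Together with (11), this gives $\|\Pi_\psi x\|^2\lesssim KB(\nu)\le KB(c+1/T)$. Now (9) gives (7). □

### A.2 Proof of Theorem 2

The constructions below depend only on $h,p,d,T$. They satisfy DGP with a constant $\Lambda_0(h,p,d)$. The first lemma is an estimate of a standard kind for weighted polynomials (compare Mastroianni and Totik, 2000).

**Lemma 4.** *Let $g$ be integrable with $g\gtrsim(|\omega|+1/T)^{-2\alpha}$, where $0\le\alpha\le p$. Let $\varphi(\omega)=\sum_t\varphi_te^{it\omega}$, with complex coefficients indexed by the observed dates. For $0\le j\le p$ and $|\omega|\lesssim1/T$,*

$$|\varphi^{(j)}(\omega)|^2\lesssim T^{2j+1-2\alpha}\int|\varphi|^2g.$$

*Proof.* Let $\chi$ be smooth, compactly supported and equal to one on $[-h-p,1]$. Put $F(\omega)=\sum_t\chi(t/T)e^{it\omega}$. Then $\varphi^{(j)}=\varphi*F^{(j)}$. Repeated summation by parts gives $|F^{(j)}(\omega)|\lesssim T^{j+1}(1+T|\omega|)^{-p-1}$ on $[-\pi,\pi]$. Hence $\int|F^{(j)}(\omega-\cdot)|^2/g\lesssim T^{2j+1-2\alpha}$ for $|\omega|\lesssim1/T$. Apply Cauchy–Schwarz. □

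I use Lemma 4 through the identity $y^*\Sigma^{-1}y=\sup_\varphi|\sum_t\varphi_ty_t|^2/\int|\varphi|^2g$, where $\Sigma$ is the covariance matrix with spectral density $g$. Also, for $0\prec\Sigma_0\preceq\Sigma_1$, the Gaussian formula for Kullback–Leibler divergence gives

$$2\operatorname{KL}\big(\mathcal N(0,\Sigma_0)\,\|\,\mathcal N(0,\Sigma_1)\big)\le\log\det(\Sigma_0^{-1}\Sigma_1)\le\operatorname{tr}\Sigma_0^{-1}(\Sigma_1-\Sigma_0).\tag{13}$$

**Lemma 5.** *Let $g_*=\min(1,|\omega|/\omega_0)^{-2\gamma}$ and $f_*=|1-\zeta|^{-2k}g_*$. Write the filter of $f_*$ as $(1-\zeta)^kA(\zeta)$. If the constant $\omega_0>0$ is small enough, then $A(1)>0$ and, when $k\ge1$,*

$$J_*:=Q_{f_*}\big((1-\zeta)^kA,\ b_{k-1}\big)<0.$$

*Proof.* The polynomial $A$ minimizes $\int|A|^2g_*$ among polynomials of degree less than $h+p-k$ whose first $h$ coefficients agree with those of $(1-\zeta)^{-k}$.

First replace $g_*$ by one. The minimizer then consists of those $h$ terms alone, so $A(1)>0$. For every integer $m$, the function $\operatorname{Re}[\zeta^m/(1-\zeta)]$ is a trigonometric polynomial. For $m\ge1$ it equals $\frac12-\sum_{j=0}^{m-1}\cos j\omega$. Therefore

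$$J_*=\sum_jA_j\int\operatorname{Re}\Big[\frac{\zeta^{h-j}}{1-\zeta}\Big]g_*$$

equals $-A(1)/2$ when $g_*$ is replaced by one. Both $A$ and $J_*$ are continuous in $g_*\in L^1$ near the constant one. Finally, $g_*\to1$ in $L^1$ as $\omega_0\to0$. □

The next lemma produces two spectra that cannot be reliably distinguished but have well-separated filters.

**Lemma 6.** *Let $\delta>0$ and let $T$ be large. There are spectra $f_0\le f_1$ satisfying DGP(i), with filters $a_0,a_1$ and $a_\Delta=a_0-a_1$, such that the following hold.*

*(i) For each $0\le\kappa\le\frac12\inf f_0$, there are centered Gaussian series of order $d$ with spectra $f_0-\kappa$ and $f_1-\kappa$ whose sample laws satisfy $\operatorname{KL}(P_0\|P_1)\lesssim1$.*

*(ii) The sum $\|a_\Delta\|_1$ of the absolute coefficients of $a_\Delta$ satisfies $\|a_\Delta\|_1\gtrsim R/T$.*

*(iii) If $\gamma<0$ and $\kappa=0$, the covariance matrices of the samples satisfy $0\prec\Sigma_0\preceq\Sigma_1$, and $\operatorname{Var}_0\big(T^{-1}\sum_{t=1}^Ta_\Delta(L)z_t\big)\gtrsim R/T$.*

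*Proof. Case $\gamma>0$.* Here $k<p$. Take $f_0=f_*$ and $f_1=f_*(1+\mathbf 1\{|\omega|\le1/T\})$. Set the first $k$ observations to zero, so that the sample is determined by its $k$th differences. Under $P_0$ these have spectral density at least $g_*/2$. By (13) and Lemma 4 with $\alpha=\gamma$,

$$\operatorname{KL}(P_0\|P_1)\lesssim T^{1-2\gamma}\int_{|\omega|\le1/T}g_*\lesssim1.$$

The normal equations for the two filters and Lemma 5 give

$$Q_{f_1}(a_\Delta,b_k)=Q_{f_1-f_0}(a_0,b_k)=\int\mathbf 1\{|\omega|\le1/T\}\operatorname{Re}(A\bar\zeta^h)g_*\gtrsim T^{2\gamma-1}.$$

The left side is $O(\|a_\Delta\|_1)$ because $(1-\zeta)^k$ divides $a_\Delta$. This proves (ii).

*Case $\gamma<0$.* Here $k\ge1$. Take $c=1/T$ if $\delta<1/2$, and $c=1/T^2$ if $\delta=1/2$. In either case $\mu(c)^2\asymp R/T$ and $c=o(\mu(c)^2)$. Let

$$f_1=f_*,\qquad f_0=\min(f_*,c^{-2d}).$$

Then $f_0\asymp w_c^{-2d}$, and $f_1-f_0$ is supported on $|\omega|\lesssim c$.

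Let $P_0$ be the stationary Gaussian law with density $f_0-\kappa$. To obtain $P_1$, add an independent centered Gaussian process with covariance matrix $\int y_\omega y_\omega^*(f_1-f_0)$, where

$$y_{\omega,t}=e^{it\omega}-\sum_{j<k}(it\omega)^j/j!.$$

The $k$th differences of the added process are stationary with density $|1-\zeta|^{2k}(f_1-f_0)$. So $P_1$ has spectrum $f_1-\kappa$, and $\Sigma_0\preceq\Sigma_1$.

The sum $\sum_t\varphi_ty_{\omega,t}$ is the Taylor remainder of $\varphi$ of order $k$. By Lemma 4 with $j=k$ and $\alpha=d$, we get $y_\omega^*\Sigma_0^{-1}y_\omega\lesssim\omega^{2k}T^{1-2\gamma}$ for $|\omega|\lesssim1/T$. Hence (13) gives

$$\operatorname{KL}(P_0\|P_1)\lesssim T^{1-2\gamma}\int_{|\omega|\lesssim1/T}|\omega|^{-2\gamma}\lesssim1.$$

For (ii), write $a_\Delta=\sum_l\theta_lb_l$ and set

$$J_l=Q_{f_0}(a_1,b_l)=-Q_{f_0}(a_\Delta,b_l).$$

By dominated convergence, $J_{k-1}\to J_*\ne0$. For every other $l$ we have $|J_l|\lesssim(c\,m_l(c))^{1/2}$. For $l\le k-2$, this is Lemma 2(i) applied to $a_1$. For $l\ge k$, it follows from $J_l=-Q_{f_1-f_0}(a_1,b_l)=O(c)$. Cauchy–Schwarz, (4) and Lemma 1 now yield

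$$\mu(c)^2\lesssim\frac{J_{k-1}^2}{Q_{f_0}(b_{k-1})}\le Q_{f_0}(a_\Delta)=-\sum_l\theta_lJ_l\lesssim|\theta_{k-1}|+\sqrt{c\,Q_{f_0}(a_\Delta)}.$$

The last term is $o(Q_{f_0}(a_\Delta))$ because $c=o(\mu(c)^2)$. Thus $|\theta_{k-1}|\gtrsim\mu(c)^2$, which proves (ii).

Finally, $|T^{-1}\sum_{t=1}^Te^{it\omega}|\ge\cos1$ for $|\omega|\le2/T$. Apply (6) with $s=2^jc\le1/T$, $j\geq0$. The variance in (iii) is at least a constant times

$$\theta_{k-1}^2\sum_{s=2^jc\le1/T}s^{2\delta-1}\gtrsim\theta_{k-1}^2\,\mu(c)^{-2}\gtrsim\mu(c)^2.$$

Here the sum has one term if $\delta<1/2$, and about $\log_2T$ terms equal to one if $\delta=1/2$. □

*Proof of Theorem 2.* Put $K=\log(en)$. I first construct laws $P_0,P_1$ of order $d$ for one series, together with an auxiliary law $P_*$. View the two cycles $x^{(0)},x^{(1)}$ as functions of the sample. The construction will satisfy

$$\operatorname{KL}(P_*\|P_j)\le C+K/8\quad(j=0,1),\qquad P_*\big(\|x^{(0)}-x^{(1)}\|^2\ge4\rho\big)\ge\tfrac12,\tag{14}$$

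for some $\rho\gtrsim KR$.

If $\gamma\ge0$, set the first $k$ observations to zero. Let $\Delta^kz$ be Gaussian with density $g_*$, with mean zero under $P_0=P_*$ and mean $m$ under $P_1$. Lemma 4 at $\omega=0$ gives $\operatorname{KL}(P_0\|P_1)\lesssim m^2T^{1-2\gamma}$. The two cycles differ by the constant $A(1)m$. Taking $m^2$ to be a small multiple of $KT^{2\gamma-1}$ gives (14).

If $\gamma<0$, take $P_0,P_1$ from Lemma 6 with $\kappa=0$. Then $x^{(0)}-x^{(1)}=a_\Delta(L)z$. Write its sample mean as $\ell'z$, and let

$$P_*=\mathcal N\Big(\frac{\sqrt K}{2}\,\frac{\Sigma_0\ell}{\sqrt{\ell'\Sigma_0\ell}},\ \Sigma_0\Big).$$

Since $\Sigma_0\preceq\Sigma_1$, the shift in mean adds at most $K/8$ to either divergence. With $P_*$-probability one half, $\ell'z\ge\frac12\sqrt{K\ell'\Sigma_0\ell}$. On that event $\|x^{(0)}-x^{(1)}\|^2\ge T(\ell'z)^2\gtrsim KR$ by Lemma 6(iii). This again gives (14).

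For any estimator based on one series, the events $F_j=\{\|\hat x-x^{(j)}\|^2\ge\rho\}$ cover the event in (14). So $P_*(F_j)\ge1/4$ for some $j$. The data-processing inequality gives

$$\operatorname{KL}(P_*\|P_j)\ge P_*(F_j)\log\frac1{P_j(F_j)}-\log2.$$

Hence $P_j(F_j)\gtrsim e^{-K/2}$. Under the uniform prior on $j$, every estimator has squared error at least $\rho$ with probability at least $1/(C\sqrt n)$.

Now draw $n$ independent labels from this prior, and generate the series independently given the labels. The labels remain independent given the panel. The posterior probability that all $n$ squared errors are below $\rho$ is therefore at most the product of the best posterior success probabilities for the individual series. These factors are independent, and each has expectation at most $1-1/(C\sqrt n)$. So the overall success probability is at most $e^{-\sqrt n/C}$. Some fixed vector of labels satisfies the same bound. □

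### A.3 Proof of Theorem 3

Throughout, $\mu$, $G$, $B$ and $E_c$ refer to the order $d$. Call a centered series *regular* if it is linear in $\varepsilon$, is jointly stationary with the sequences in DESIGN(ii), and has spectral density $O(E_{c'}^2)$ for some $c'\in[0,1]$. The error $u$ is regular, and so is every cycle, by Lemma 2. If $z_i$ has order $d$, the centered versions of $b_l(L)z_i$, $l\ge k$, are also regular.

Let $r$ be regular, and split its spectral density at $|\omega|=1/T$. The low-frequency part of $\operatorname{Cov}r$ has trace $O(R)$ by (3). The other part has squared Frobenius norm $O(T\int_{1/T}^\pi G^4)=O(R^2)$, because $\delta>1/4$. Thus $\|\operatorname{Cov}r\|\le\|\operatorname{Cov}r\|_F\lesssim R$. By (5), any two regular series satisfy

$$\langle r,r'\rangle=T\,\mathbb Er_tr_t'+O_p(R).\tag{15}$$

In particular, $\|r\|=O_p(\sqrt T)$.

Cauchy–Schwarz and Theorem 1 give only $\langle v_i,r\rangle=O_p(\sqrt{TR})$. The next lemma supplies the improvement that is needed.

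**Lemma 7.** *For every predictor $i$ and every regular $r$, $\langle v_i,r\rangle=O_p(R)$.*

*Proof.* If $z_i$ has integer order, then $\|v_i\|=O_p(1)$ by Theorem 1, and the claim follows from $\sqrt T\lesssim R$.

Let $z_i$ have order $d$ with parameter $c$, and put $\nu=c+1/T$. Use the construction of Section A.1 with $K$ large but fixed. Then $N\asymp T$, and (11) holds with probability arbitrarily close to one. Let $\Pi$ be the projection on $\operatorname{span}\{1,\ b_l(L)z_i:l<k\}$. I first show that

$$\|\Pi r\|=O_p\big(\sqrt T\mu(\nu)\big).\tag{16}$$

We have $\|\Pi_{\mathcal V}r\|^2=O_p(R)$ and $R\lesssim T\mu(\nu)^2$. By (11) and the argument for (9), it suffices to show that $\langle\psi_l,r\rangle=O_p(T\mu(\nu))$ for $l<k$. The deviation from the mean is $O_p(\sqrt{TR})$ by (5) and (10). A cross-spectral density is bounded by the geometric mean of the two spectral densities, so

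$$|\mathbb E\langle\psi_l,r\rangle|\lesssim T\,m_l(\nu)^{-1/2}\int w_\nu^{l-d}E_{c'}.$$

If $d-l>1$, use $E_{c'}\lesssim G(|\omega|)$, (3) and (4). The right side is $O(T\nu^{1/2}G(\nu))=O(T\mu(\nu))$.

The only other case is $\gamma<0$ and $l=k-1$. Then $m_l(\nu)^{-1/2}\asymp\mu(\nu)$, and

$$\int w_\nu^{\delta-1}E_{c'}\le\int|\omega|^{\delta-1}E_{c'}\lesssim1+\mu(c')^2m_{k-1}(c')\lesssim1,$$

where the term involving $c'$ is absent if $c'=0$. This proves (16).

By (7), $\|\Pi x_i\|\le\|v_i\|=O_p(\mu(\nu)\nu^{-1/2})$. The function $\mu(\nu)^2\nu^{-1/2}$ is decreasing when $\delta>1/4$. Therefore

$$\langle\Pi x_i,r\rangle=\langle\Pi x_i,\Pi r\rangle=O_p\big(\sqrt T\mu(\nu)^2\nu^{-1/2}\big)=O_p(R).\tag{17}$$

If $k=p$, then $v_i=-\Pi x_i$ and the proof is complete. Otherwise, let $W$ have as columns the centered series $b_l(L)z_i$, $l\ge k$. Partitioned regression gives

$$-v_i=\Pi x_i+(I-\Pi)W\hat t,\qquad\hat t=[W'(I-\Pi)W]^{-1}W'(I-\Pi)x_i.$$

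By (11), $\|(I-\Pi)Wt\|^2\ge\|M(I-\Pi)Wt\|^2\gtrsim T\|t\|^2$ for all $t$. The columns of $W$ are regular and contemporaneously uncorrelated with $x_i$. So (15) and (17) give $\hat t=O_p(R/T)$. Hence $\langle(I-\Pi)W\hat t,r\rangle=O_p(R)$, and (17) finishes the proof. □

*Proof of Theorem 3.* Theorem 1 gives $\langle v_i,v_j\rangle=O_p(R)$. Combining this with (15) and Lemma 7,

$$\hat\Omega:=\hat X'\hat X/T=\Omega+O_p(R/T),\qquad\hat s:=\hat X'(Y-\hat X\beta)/T=O_p(R/T).$$

The remaining argument follows Zhao and Yu (2006). Put $\bar\lambda=\lambda_T/(2T)$, so that $\hat s=o_p(\bar\lambda)$ and $\bar\lambda=o(\beta_{\min})$. Define $\tilde\beta_{S^c}=0$ and

$$\tilde\beta_S=\beta_S+\hat\Omega_{SS}^{-1}(\hat s_S-\bar\lambda\operatorname{sign}\beta_S).$$

Then $\tilde\beta_S-\beta_S=o_p(\beta_{\min})$, so $\tilde\beta$ has the correct signs with probability tending to one. By IC,

$$\|\hat s_{S^c}-\hat\Omega_{S^cS}(\tilde\beta_S-\beta_S)\|_\infty\le(1-\eta+o_p(1))\bar\lambda.$$

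Thus, with probability tending to one, $\tilde\beta$ satisfies the LASSO optimality conditions and $\hat\Omega$ is positive definite. On that event $\hat\beta=\tilde\beta$. □

### A.4 Proof of Theorem 4

Take $f_0,f_1$ from Lemma 6. Since $f_0\gtrsim1$, we can fix $\kappa\in(0,1]$, independent of $T$, with $\kappa\le\frac12\inf f_0$. Put $q=a_\Delta/\|a_\Delta\|_1$, so that $|q|\le1$ on the unit circle. Let $\sigma\in(0,1/2]$ be a small constant. Under design $j\in\{0,1\}$, take four independent centered Gaussian series:

- $\tau$ has the law $P_j$ of Lemma 6(i), with spectrum $f_j-\kappa$.
- $\xi$ is white noise with variance $\kappa$.
- $\xi'$ is stationary with density $1-\sigma^2\kappa|q|^2$.
- $u$ is unit white noise.

Define

$$z_1=\tau+\xi,\quad z_2=\tau-\xi,\quad z_3=\sigma q(L)\xi+\xi',\quad z_4=\sigma q(L)\xi-\xi',\quad y=a_0(L)\xi+u.$$

Any further predictors are independent unit white noises.

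The series $z_1,z_2$ have spectrum $f_j$, so their cycles are $a_j(L)z_1$ and $a_j(L)z_2$. Each of $z_3,z_4$ is unit white noise and equals its own cycle. Therefore

$$y=\tfrac12(x_1-x_2)+u\quad\text{under design }0,$$

$$y=\tfrac12(x_1-x_2)+\frac{\|a_\Delta\|_1}{2\sigma}(x_3+x_4)+u\quad\text{under design }1.$$

The supports are $\{1,2\}$ and $\{1,2,3,4\}$. By Lemmas 2 and 6(ii), the coefficients are bounded and $\beta_{\min}\gtrsim R/T$.

To check DESIGN(iii), consider

$$x_1+x_2=2a_j(L)\tau,\quad x_3-x_4=2\xi',\quad x_1-x_2=2a_j(L)\xi,\quad x_3+x_4=2\sigma q(L)\xi.$$

The first two are independent of each other and of the last two, and their variances are bounded away from zero. The polynomial $a_j$ has bounded coefficients and constant term one. The polynomial $q$ has constant term zero and Euclidean coefficient norm at least $p^{-1/2}$. So the covariance matrix of the last two is uniformly nonsingular for fixed $\sigma$. Thus DESIGN holds for large $\Lambda$.

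Under design 0, $\Omega_{SS}$ does not depend on $\sigma$ and $\Omega_{S^cS}=O(\sigma)$. Hence IC holds once $\sigma$ is small. Under design 1, any irrelevant predictors are independent of the relevant ones, so IC holds as well.

Under both designs, the data are the same function of the sample values of $\tau$ and of independent variables whose law does not depend on $j$. By Lemma 6(i), the divergence between the two laws of the data is at most $C$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\operatorname{KL}}$ (Tsybakov, 2009, Lemma 2.6). Since the supports differ, every estimator of $S$ is wrong with probability at least $\frac14e^{-C}$ under one of the designs. □
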